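\documentclass[leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\di}{\,\mathrm{d}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{asu}{Assumption}

\begin{document}

\title[Exact bias rate of double-loop quasi-Monte Carlo]{Hypercontractivity and the exact bias rate of double-loop randomized quasi-Monte Carlo estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Double-loop estimators of the expected information gain are biased because they take the logarithm of an estimated evidence. For a smooth model with a uniform prior, $M$ scrambled Sobol' points in the inner loop reduce this bias to almost $M^{-3}$, and pilot runs have suggested the same rate for Gaussian priors. We ask which property of the experiment determines the rate. For a Gaussian prior, Gaussian noise, and any unbounded smooth model satisfying a mild growth condition, we prove that the bias exponent is exactly $2/q_*$. Here, $q_*\in[1,2]$ is the critical exponent for the posterior expectation to map $L^q$ into $L^2$. For linear models, $q_*$ is the exponent in Nelson's hypercontractivity theorem, and the minimal work for an error tolerance $TOL$ is $TOL^{-1-q_*/2+o(1)}$. Every superlinear model has the Monte Carlo bias exponent one. If the sampling variance is multiplied by $\tau^2\ge1$ and the samples are reweighted, the exponent becomes exactly $\min\{3,2\tau^2/q_*\}$. Three is therefore the smallest variance factor that restores the full rate for all models. It yields a work of almost $\cl{O}(TOL^{-10/9})$ without truncation.
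\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The expected information gain (EIG) measures the value of an experiment before any data are collected. Computing it amounts to averaging the logarithm of the evidence, which is itself an integral over the prior. With $M$ independent inner samples, the double-loop Monte Carlo (MC) estimator has a bias of order $M^{-1}$ and needs work of order $TOL^{-3}$ to reach a tolerance $TOL$ \cite{Rya03,Bec18}. Bartuska, Carlon, Espath, Krumscheid, and Tempone \cite{Bar23} used scrambled Sobol' points in both loops. For smooth integrands on the unit cube, their double-loop randomized quasi-MC (rDLQMC) estimator has a bias of almost $\cl{O}(M^{-3})$ and a work of almost $\cl{O}(TOL^{-10/9})$. For the EIG with truncated Gaussian noise, they obtained a work of almost $\cl{O}(TOL^{-4/3})$.

That analysis needs the model, composed with the inverse cumulative distribution function (CDF) of the prior, to have bounded mixed derivatives. Gaussian priors generally violate this condition and are left open in \cite[Appendix~D]{Bar23}. Nevertheless, pilot runs for a linear model with a Gaussian prior in \cite[Example~2]{Bar23} show a bias exponent close to three, from which the work exponent $4/3$ is inferred.

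Later work has concentrated on upper bounds for other estimators. Kaarnioja and Schillings \cite{Kaa24} combined lattice rules on bounded parameter domains, and a multilevel estimator was developed in \cite{Bar24}. The median estimator of \cite{Bar26} converges super-polynomially for integrands that are analytic up to the boundary of the cube. The same paper treats the outer singularity of the EIG by importance sampling. Chen, Helin, Hyv\"onen, and Suzuki \cite{Che25} bounded the error in the entropy of a quasi-MC surrogate of the evidence, for uniform and Gaussian priors and under additional regularity conditions. For independent samples, such surrogates are governed by the $\chi^2$ mutual information \cite{Gol20}. To our knowledge, the exact bias exponent of a scrambled net has not been determined even for a linear Gaussian model.

We ask which property of an experiment determines this exponent. The answer involves the posterior expectation $h\mapsto\bb{E}[h(\theta)\mid Y]$ of a function of the parameter $\theta$ given the data $Y$. This operator is a contraction on $L^2$, and it may also map a larger space $L^q$ boundedly into $L^2$. Let $q_*\in[1,2]$ be the infimum of such $q$. For every unbounded model satisfying Assumption~\ref{asu:model}, in any dimension, we prove that the bias $B_M$ satisfies
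\begin{equation}\label{eq:intro}
\limsup_{M\to\infty}\frac{\log B_M}{\log M}=-\frac{2}{q_*}.
\end{equation}
The exponent is thus never larger than two. It equals one for every superlinear model, which includes linear observations of a lognormal parameter. For linear models, \eqref{eq:intro} is a limit, and $q_*=1+\rho^2$, where $\rho$ is the largest canonical correlation between $\theta$ and $Y$. For these models, we also determine the minimal work. In the main setting of \cite[Example~2]{Bar23}, the asymptotic bias exponent is $52/51$ rather than $3$, and the work exponent is $103/52$ rather than $4/3$. The pilot runs correctly measure the error at a fixed observation, but averaging over observations changes the rate.

Widening the sampling density is a known remedy for boundary singularities in single integrals \cite{He23,Ouy24}. We find its exact effect on the nested problem. A variance factor $\tau^2\ge1$ replaces $2/q_*$ in \eqref{eq:intro} with $\min\{3,2\tau^2/q_*\}$. With $\tau^2=3$ in both loops, the work is almost $\cl{O}(TOL^{-10/9})$ for all models considered here.

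The upper bounds apply the theory of Owen's boundary growth condition \cite{Owe06,He23,Liu24} to the likelihood ratio, viewed as a function with values in a Hilbert space. The lower bounds are the main contribution. They test the inner error against a single Haar function, in the spirit of Roth's method \cite{Rot54}. This function is placed in the tail of the prior, where the likelihood ratio is largest.

Section~\ref{sec:overview} collects the tools. Section~\ref{sec:nested} contains the main result, Proposition~\ref{prop:bias}, followed by the variance and work bounds. Section~\ref{sec:examples} evaluates $q_*$ and applies the results to examples, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs are given in the appendices.

\section{Brief overview of scrambled nets and hypercontractivity}\label{sec:overview}
We write $\gamma$ for the standard Gaussian measure and $\Phi$ for the standard normal CDF, applied componentwise. Positive constants $c$ and $C$ may depend on the model, the dimensions, and the parameters $t$ and $\tau$ below, but not on the sample sizes or on $TOL$. A bound containing $C_\epsilon$ or $c_\epsilon$ is asserted for every $\epsilon>0$.

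\subsection{Scrambled nets}
A $(t,\mu,d)$-net in base two consists of $M=2^\mu$ points in $[0,1)^d$, with exactly $2^t$ of them in each dyadic box of volume $2^{t-\mu}$. Initial segments of the Sobol' sequence are such nets, with $t$ independent of $\mu$. Owen's scrambling \cite{Owe95} produces uniformly distributed points $x^{(1)},\ldots,x^{(M)}$ that almost surely form a net with the same parameters. For a function $\psi$ on $\bb{R}^d$, we set
\[
z^{(m)}\coloneqq\Phi^{-1}(x^{(m)}),\qquad \hat\psi\coloneqq\frac1M\sum_{m=1}^M\psi(z^{(m)}).
\]

Let $\emptyset\ne u\subseteq\{1,\ldots,d\}$ and $k\in\bb{N}_0^u$. We denote by $\cl{D}_{u,k}$ the set of boxes $J=\prod_{j\in u}J_j$, where $J_j$ is a dyadic interval of length $2^{-k_j}$. Such a box has volume $|J|=2^{-|k|_1}$, and a point lies in it if its coordinates in $u$ do. Let $h_{J_j}$ equal $-1$ on the left half of $J_j$, $1$ on the right half, and $0$ elsewhere. The Haar functions and Haar coefficients are
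\[
h_J(x)\coloneqq\prod_{j\in u}h_{J_j}(x_j),\qquad
\psi_J\coloneqq\int\psi(z)\,h_J(\Phi(z))\,\gamma(\mathrm{d}z).
\]

\begin{prop}[Variance formula of \cite{Owe97}]\label{prop:owen}
For $\psi\in L^2(\gamma)$,
\begin{equation}\label{eq:owen}
\bb{V}[\hat\psi]=\frac1M\sum_{u\ne\emptyset}\sum_{k\in\bb{N}_0^u}\Gamma_{u,k}\sum_{J\in\cl{D}_{u,k}}\frac{\psi_J^2}{|J|},
\qquad
\Gamma_{u,k}\coloneqq\frac1M\sum_{m,m'=1}^M\prod_{j\in u}e_j(m,m')\ge0.
\end{equation}
Here, $e_j(m,m')$ equals $1$ if the $j$th coordinates of the unscrambled points $m$ and $m'$ share more than $k_j$ leading digits, $-1$ if they share exactly $k_j$, and $0$ otherwise.
\end{prop}

If $|k|_1+|u|\le\mu-t$, the net integrates $h_J$ exactly, so the gain coefficient $\Gamma_{u,k}$ vanishes. Otherwise, each box of $\cl{D}_{u,k}$ contains at most $2^{t+d-1}$ points, so $\Gamma_{u,k}\le2^{t+d-1}$ (cf.~\cite{Pan23}). In particular,
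\begin{equation}\label{eq:mc.bound}
\bb{V}[\hat\psi]\le\frac{2^{t+d-1}}{M}\int\psi^2\di\gamma .
\end{equation}
The signed count $Z_J\coloneqq\sum_m h_J(x^{(m)})$ has mean zero, and polarizing \eqref{eq:owen} gives
\begin{equation}\label{eq:covariance}
\bb{E}[\hat\psi\,Z_J]=\Gamma_{u,k}\,\psi_J,\qquad J\in\cl{D}_{u,k}.
\end{equation}

\subsection{Integrands with Gaussian growth}
Let $\psi$ take values in a separable Hilbert space and have continuous mixed derivatives $\partial^u\psi$, where $\partial^u\coloneqq\prod_{j\in u}\partial_j$. Suppose that, for some $a<1$,
\begin{equation}\label{eq:growth}
\|\partial^u\psi(z)\|\le C_\epsilon e^{(a+\epsilon)|z|^2/2},\qquad u\subseteq\{1,\ldots,d\}.
\end{equation}
We average the mixed derivative over the remaining coordinates and write
\[
D_u\psi(s)\coloneqq\int\partial^u\psi(s,z_{-u})\,\gamma(\mathrm{d}z_{-u}),\qquad s\in\bb{R}^u.
\]
The tent function $\Lambda_{J_j}(x)\coloneqq\operatorname{dist}(x,\bb{R}\setminus J_j)$ has derivative $-h_{J_j}$ and satisfies $\Lambda_{J_j}(\Phi(s))\le e^{-s^2/2}$. Integration by parts therefore produces no boundary terms, and
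\begin{equation}\label{eq:tent}
\psi_J=\int_{\bb{R}^u}\prod_{j\in u}\Lambda_{J_j}(\Phi(s_j))\,D_u\psi(s)\di s.
\end{equation}
For scalar integrands, the next bound is known \cite{He23,Ouy24,Liu24}. We repeat the argument of \cite{Liu24} to cover Hilbert space values.

\begin{prop}[Variance under Gaussian growth]\label{prop:growth}
If \eqref{eq:growth} holds with $a<1/2$, then
\[
\bb{E}\Big[\Big\|\hat\psi-\int\psi\di\gamma\Big\|^2\Big]\le C_\epsilon M^{-\min\{3,\,2-2a\}+\epsilon}.
\]
\end{prop}
\begin{proof}
Fix $a'$ with $\max\{a,-1/2\}<a'<1/2$, and let $\omega(x)\coloneqq\min\{x,1-x\}$. For $x=\Phi(s)$, we have $c(1+|s|)^{-1}e^{-s^2/2}\le\omega(x)\le e^{-s^2/2}$. Changing variables in \eqref{eq:tent} thus gives
\[
\|\psi_J\|\le C\prod_{j\in u}\int_0^1\Lambda_{J_j}(x)\,\omega(x)^{-a'-1}\di x.
\]
If $J_j$ is the $i$th interval counted from the nearest endpoint of $[0,1]$, its factor is at most $C2^{-k_j(1-a')}i^{-a'-1}$. For $i=1$, this uses $\Lambda_{J_j}\le\omega$. Since $\sum_i i^{-2a'-2}<\infty$,
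\[
\sum_{J\in\cl{D}_{u,k}}\frac{\|\psi_J\|^2}{|J|}\le C2^{-(1-2a')|k|_1}.
\]
We apply \eqref{eq:owen} to each coordinate of $\psi$ in an orthonormal basis. Only levels with $|k|_1>\mu-t-d$ contribute, and their total is at most $C\mu^{d-1}M^{-2+2a'}$.
\end{proof}

\subsection{Hypercontractivity}
Let $X$ and $X'$ be jointly normal and standardized, with correlation $\rho$. Nelson's theorem \cite{Nel73} states that
\begin{equation}\label{eq:nelson}
\big\|\bb{E}[h(X)\mid X']\big\|_{L^2}\le\|h(X)\|_{L^{1+\rho^2}},
\end{equation}
and that the exponent $1+\rho^2$ cannot be lowered. Inequalities of this type for other pairs of random variables go back to \cite{Ahl76}. Below, we need only the boundedness of the conditional expectation, with an arbitrary constant.

\section{Nested integration with a Gaussian prior}\label{sec:nested}
\subsection{Estimator and notation}
After standardizing the prior and the noise, and stacking any repeated observations, the data model is
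\[
Y=G(\theta)+\varepsilon,\qquad \theta\sim\cl{N}(0,I_d),\quad\varepsilon\sim\cl{N}(0,I_{d_y}),
\]
with $\theta$ and $\varepsilon$ independent. The likelihood is $p(y|\theta)=(2\pi)^{-d_y/2}e^{-|y-G(\theta)|^2/2}$, the evidence is $p(y)=\int p(y|\theta)\gamma(\mathrm{d}\theta)$, and
\[
EIG=-\frac{d_y}{2}\log(2\pi e)-\bb{E}[\log p(Y)].
\]

\begin{asu}[Growth of the model]\label{asu:model}
The map $G:\bb{R}^d\to\bb{R}^{d_y}$ is of class $C^{d+1}$, and $G$ and its partial derivatives up to order $d+1$ are bounded by $C_\epsilon e^{\epsilon|\theta|^2}$.
\end{asu}

This assumption allows polynomial and exponential growth. It implies that all moments of $Y$ are finite. Restricting the evidence integral to $|\theta|\le1$ also shows that
\begin{equation}\label{eq:p.crude}
ce^{-|y|^2}\le p(y)\le1.
\end{equation}

\begin{dfn}[rDLQMC estimator with variance factor $\tau^2$]
Let $\tau\ge1$, and for $z\in\bb{R}^n$ let $w(z)\coloneqq\tau^ne^{-(\tau^2-1)|z|^2/2}$. The inner estimator uses $M$ scrambled Sobol' points in dimension $d$:
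\[
\hat p_M(y)\coloneqq\frac1M\sum_{m=1}^Mw(z^{(m)})\,p(y|\tau z^{(m)}).
\]
Let $\zeta^{(1)},\ldots,\zeta^{(N)}$ be the images under $\Phi^{-1}$ of $N$ scrambled Sobol' points in dimension $d+d_y$. Set $(\theta^{(n)},\varepsilon^{(n)})\coloneqq\tau\zeta^{(n)}$ and $Y^{(n)}\coloneqq G(\theta^{(n)})+\varepsilon^{(n)}$. Then
\[
I_{N,M}\coloneqq-\frac{d_y}{2}\log(2\pi e)-\frac1N\sum_{n=1}^Nw(\zeta^{(n)})\log\hat p_M^{(n)}(Y^{(n)}),
\]
where the $\hat p_M^{(n)}$ are independent copies of $\hat p_M$, independent of the outer points.
\end{dfn}

For $\tau=1$, this is the estimator of \cite{Bar23} with one randomization and no truncation. Throughout, $t$ is a quality parameter valid for both sequences, and $N$ and $M$ are powers of two not smaller than $2^{t+2d}$.

The ratio $r(y)\coloneqq\hat p_M(y)/p(y)$ has mean one. With $\Psi(r)\coloneqq r-1-\log r$, the bias is therefore
\begin{equation}\label{eq:bias}
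B_M\coloneqq\bb{E}[I_{N,M}]-EIG=-\int\bb{E}[\log r(y)]\,p(y)\di y=\int\bb{E}[\Psi(r(y))]\,p(y)\di y.
\end{equation}
We also use
\[
H_M\coloneqq\int\bb{E}\big[(\sqrt{r(y)}-1)^2\big]p(y)\di y,\qquad
V_M\coloneqq\int\bb{E}[\log^2r(y)]\,p(y)\di y.
\]
Since $\Psi(r)-(\sqrt r-1)^2=2\Psi(\sqrt r)\ge0$, we have $H_M\le B_M$.

\begin{dfn}[Hypercontractivity index]
Let $(Th)(y)\coloneqq\bb{E}[h(\theta)\mid Y=y]$. The index of the experiment is
\[
q_*\coloneqq\inf\{q\ge1: T\text{ is bounded from }L^q(\gamma)\text{ to }L^2(p)\}\in[1,2].
\]
\end{dfn}

From now on, $\|\cdot\|$ denotes the norm of $L^2(p)$. We regard the normalized inner integrand
\[
\varphi(z;y)\coloneqq\frac{w(z)\,p(y|\tau z)}{p(y)}
\]
as a map $z\mapsto\varphi(z)\in L^2(p)$. Then $r=\hat\varphi$, $\int\varphi\di\gamma=1$, and $\|\varphi(z)\|^2=w(z)^2\chi(\tau z)$, where
\[
\chi(\theta)\coloneqq\int\frac{p(y|\theta)^2}{p(y)}\di y\ge1,\qquad
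\lambda\coloneqq\limsup_{|\theta|\to\infty}\frac{\log\chi(\theta)}{|\theta|^2}.
\]
We call the model \emph{regular} if this upper limit is approached at all radii, that is, if there are points $\theta_R$ with $|\theta_R|/R\to1$ and $R^{-2}\log\chi(\theta_R)\to\lambda$ as the real parameter $R$ tends to infinity. The next lemma is proved in Appendix~\ref{app:growth}.

\begin{lem}[Growth of the likelihood ratio]\label{lem:growth}
Given Assumption~\ref{asu:model}, $\lambda=1-1/q_*$. Consequently,
\begin{equation}\label{eq:A}
A\coloneqq\limsup_{|z|\to\infty}\frac{\log\|\varphi(z)\|}{|z|^2/2}=1-\frac{\tau^2}{q_*}\le\frac12.
\end{equation}
Moreover, $\varphi:\bb{R}^d\to L^2(p)$ is of class $C^{d+1}$, and
\begin{equation}\label{eq:phi.growth}
\|\partial^\nu\varphi(z)\|\le C_\epsilon e^{(A+\epsilon)|z|^2/2},\qquad\nu\in\bb{N}_0^d,\ |\nu|_1\le d+1.
\end{equation}
\end{lem}

\subsection{Bias error analysis}
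\begin{prop}[Exact bias exponent]\label{prop:bias}
Given Assumption~\ref{asu:model}, let $\tau\ge1$ and
\[
b\coloneqq\min\Big\{3,\frac{2\tau^2}{q_*}\Big\}.
\]
Then
\begin{equation}\label{eq:upper}
B_M+V_M\le C_\epsilon M^{-b+\epsilon}.
\end{equation}
If $G$ is unbounded or $\tau>1$, this exponent is exact:
\begin{equation}\label{eq:exact}
\limsup_{M\to\infty}\frac{\log B_M}{\log M}=\limsup_{M\to\infty}\frac{\log H_M}{\log M}=-b.
\end{equation}
The upper limits in \eqref{eq:exact} are limits if $b=3$, or if the model is regular and $b\ne2$.
\end{prop}

Some hypothesis is needed when $\tau=1$, since a constant model has no bias. The lower bound rests on three lemmas. For $t>0$, a gain coefficient may vanish even at a very fine level. The first lemma shows that a bounded shift of the level avoids this.

\begin{lem}[A gain coefficient bounded from below]\label{lem:gain}
Let $u\ne\emptyset$ and $k\in\bb{N}_0^u$ with $|k|_1\ge\mu$. There is an integer $0\le i<2^{t+1}$ such that $\Gamma_{u,k+i\mathbf{1}}\ge1/2$, where $\mathbf{1}=(1,\ldots,1)$.
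\end{lem}
\begin{proof}
Let $MP_i$ be the number of ordered pairs $(m,m')$ whose unscrambled points lie in the same box of $\cl{D}_{u,k+i\mathbf{1}}$. The net property gives $2^t\ge P_0\ge P_1\ge\cdots\ge1$. Hence $P_i-P_{i+1}\le1/2$ for some $i<2^{t+1}$. In the sum defining $\Gamma_{u,k+i\mathbf{1}}$, each pair counted by $P_{i+1}$ contributes $1$. The other pairs counted by $P_i$ contribute at least $-1$, and all remaining pairs contribute $0$. Thus $\Gamma_{u,k+i\mathbf{1}}\ge P_{i+1}-(P_i-P_{i+1})\ge1/2$.
\end{proof}

A lower bound on the variance of $r$ would not suffice, because $\Psi$ grows only linearly at infinity. We bound the first absolute moment of $r-1$ instead.

\begin{lem}[Lower bound from one Haar coefficient]\label{lem:haar}
If $|k|_1\ge\mu$, $\Gamma_{u,k}\ge1/2$, and $J\in\cl{D}_{u,k}$, then
\[
H_M\ge\frac{4^{-t}}{24}\|\varphi_J\|^2.
\]
\end{lem}
\begin{proof}
The box $J$ contains at most $2^t$ points, so $|Z_J|\le2^t$. For fixed $y$, the function $\varphi(\cdot;y)$ is bounded, and \eqref{eq:covariance} gives $\bb{E}[(r(y)-1)Z_J]=\Gamma_{u,k}\varphi_J(y)$. Therefore,
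\[
\bb{E}[|r(y)-1|]\ge2^{-t-1}|\varphi_J(y)|.
\]
The function $\Xi(s)\coloneqq(\sqrt{1+s}-1)^2$ is convex and increasing on $[0,\infty)$. It satisfies $(\sqrt r-1)^2\ge\Xi(|r-1|)$ for $r\ge0$, and $\Xi(s)\ge s^2/6$ for $s\le1$. Since $|\varphi_J(y)|\le\int\varphi(z;y)\gamma(\mathrm{d}z)=1$, Jensen's inequality yields
\[
\bb{E}\big[(\sqrt{r(y)}-1)^2\big]\ge\Xi\big(2^{-t-1}|\varphi_J(y)|\big)\ge\frac{4^{-t}}{24}\varphi_J(y)^2.
\]
Integration against $p$ completes the proof.
\end{proof}

By \eqref{eq:tent}, a Haar coefficient is a weighted integral of an averaged mixed derivative. The third lemma shows that at least one such derivative grows as fast as $\varphi$ itself.

\begin{lem}[An extremal mixed derivative]\label{lem:extremal}
Given Assumption~\ref{asu:model}, suppose that $G$ is unbounded or $\tau>1$. There are nonempty sets $u_n$ and points $s_n\in\bb{R}^{u_n}$ with $|s_n|\to\infty$ and
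\begin{equation}\label{eq:extremal}
\|D_{u_n}\varphi(s_n)\|\ge e^{(A-o(1))|s_n|^2/2}.
\end{equation}
If $A\ne0$ and $(z_n)$ is any sequence that attains the upper limit in \eqref{eq:A}, we can arrange that $|s_n|/|z_n|\to1$.
\end{lem}
\begin{proof}
We use two integral representations. Let $K(z,s)\coloneqq\Phi(s)-\mathbf{1}_{\{s>z\}}$. Then $|K|\le1$, and $|K(z,s)|\le e^{-s^2/2}$ if $|s|>|z|$. For a function of one variable satisfying \eqref{eq:growth}, integration by parts gives $\psi(z)=\int\psi\di\gamma+\int K(z,s)\psi'(s)\di s$. Applying this in each coordinate yields
\begin{equation}\label{eq:rep.1}
\varphi(z)=1+\sum_{u\ne\emptyset}\int_{\bb{R}^u}\prod_{j\in u}K(z_j,s_j)\,D_u\varphi(s)\di s.
\end{equation}
If $\tau>1$, then $\varphi(\cdot;y)$ and its mixed derivatives decay like a Gaussian for each fixed $y$. Integrating inward from infinity gives, pointwise in $y$,
\begin{equation}\label{eq:rep.2}
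\varphi(z)=\pm\int_{O(z)}D_{\{1,\ldots,d\}}\varphi(s)\di s.
\end{equation}
Here, $O(z)$ is the product of the half-lines $[z_j,\infty)$ for $z_j\ge0$ and $(-\infty,z_j]$ for $z_j<0$. In particular, $|s|\ge|z|$ on $O(z)$.

Suppose first that $A\ne0$, and set $F_u(s)\coloneqq e^{-A|s|^2/2}\|D_u\varphi(s)\|$. By \eqref{eq:phi.growth}, $F_u(s)\le C_\epsilon e^{\epsilon|s|^2}$. We claim that
\begin{equation}\label{eq:shell}
e^{-A|z|^2/2}\|\varphi(z)\|\le e^{-|A||z|^2/2}+\sum_{u\ne\emptyset}\int_{\bb{R}^u}\exp\Big(-\frac{|A|}{2}\big||s|^2-|z|^2\big|\Big)F_u(s)\di s.
\end{equation}
If $A<0$, then $\tau>1$, and the claim follows from \eqref{eq:rep.2}. If $0<A\le1/2$, the bounds on $K$ give
\[
|K(z_j,s_j)|\,e^{A(s_j^2-z_j^2)/2}\le e^{-A|s_j^2-z_j^2|/2},\qquad j\in u.
\]
Each coordinate $j\notin u$ contributes the factor $e^{-Az_j^2/2}$. The claim then follows from \eqref{eq:rep.1} and the triangle inequality in the exponent.

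Fix $\eta\in(0,1)$. Outside the shell $\big||s|^2-|z|^2\big|\le\eta|z|^2$, we have $\big||s|^2-|z|^2\big|\ge\frac{\eta}{3}(|s|^2+|z|^2)$. That region therefore contributes an amount to \eqref{eq:shell} that is exponentially small in $|z|^2$. The shell has polynomial volume, and the left-hand side at $z=z_n$ is at least $e^{-o(|z_n|^2)}$. Hence some $F_u$ is at least $e^{-o(|z_n|^2)}$ at a point of the shell. Letting $\eta$ tend to zero slowly with $n$ proves both assertions.

Now let $A=0$, and suppose that no sequence satisfies \eqref{eq:extremal}. Then $\|D_u\varphi(s)\|\le Ce^{-a|s|^2}$ for some $a>0$ and all $u\ne\emptyset$. If $\tau>1$, \eqref{eq:rep.2} gives $\|\varphi(z)\|\le Ce^{-a|z|^2/2}$, which contradicts $A=0$. If $\tau=1$, \eqref{eq:rep.1} shows that $\|\varphi(z)\|$ is bounded. Then
\[
|G(z)|=\Big|\int y\,\varphi(z;y)\,p(y)\di y\Big|\le\bb{E}[|Y|^2]^{1/2}\|\varphi(z)\|
\]
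is bounded as well, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By \eqref{eq:A}, $b=\min\{3,2-2A\}$.

\emph{Step 1: the upper bound.} Since $M\ge2^{t+2d}$, the inner net has a point in $[1/4,1/2)^d$. Thus $cM^{-1}e^{-|y|^2}\le\hat p_M(y)\le\tau^d$. Together with \eqref{eq:p.crude}, this gives
\begin{equation}\label{eq:log.r}
|\log r(y)|\le C+\log M+|y|^2\quad\text{almost surely}.
\end{equation}
Recall that $\bb{E}[\Psi(r(y))]=-\bb{E}[\log r(y)]$ and that $Y$ has finite moments of all orders. By \eqref{eq:log.r}, the region $|y|>M^\epsilon$ contributes at most $C_\epsilon M^{-3}$ to $B_M+V_M$. On the complement, we combine \eqref{eq:log.r} with the elementary inequality $\Psi(r)+\log^2r\le C(1+\log^2r)(r-1)^2$ to obtain
\begin{equation}\label{eq:chi.reduction}
B_M+V_M\le C_\epsilon M^{-3}+C_\epsilon M^{4\epsilon}\int_{|y|\le M^\epsilon}\bb{V}[r(y)]\,p(y)\di y.
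\end{equation}
If $A<1/2$, the integral is at most $\bb{E}[\|\hat\varphi-1\|^2]\le C_\epsilon M^{-b+\epsilon}$, by Proposition~\ref{prop:growth} and \eqref{eq:phi.growth}. If $A=1/2$, then $\tau=1$ and $b=1$. In this case, \eqref{eq:mc.bound} and $p(y|\theta)\le1$ give $\bb{V}[r(y)]p(y)\le C/M$, so the integral is at most $CM^{-1+d_y\epsilon}$. This proves \eqref{eq:upper}. As $H_M\le B_M$, it remains to bound $H_M$ from below.

\emph{Step 2: a box in the tail of the prior.} Fix $\eta>0$. Let $(u,s)=(u_n,s_n)$ be as in Lemma~\ref{lem:extremal}, with $R\coloneqq|s|$ large, and suppose that
\begin{equation}\label{eq:M.R}
\log M\ge\big(\tfrac12+2d\eta\big)R^2.
\end{equation}
We can then choose $k\in\bb{N}_0^u$ with $|k|_1=\mu$ and
\begin{equation}\label{eq:levels}
2^{-k_j}\le e^{-s_j^2/2-\eta R^2},\qquad j\in u.
\end{equation}
We shift $k$ as in Lemma~\ref{lem:gain}, which preserves \eqref{eq:levels} and ensures $\Gamma_{u,k}\ge1/2$. Let $J\in\cl{D}_{u,k}$ be the box containing $\Phi(s)$. Its volume is at least $c/M$.

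Set $\delta\coloneqq e^{-\eta R^2/2}$. The intervals $[s_j-\delta,s_j]$ and $[s_j,s_j+\delta]$ both have Gaussian measure at least $c\delta e^{-s_j^2/2}$, which exceeds $2^{-k_j}$ for large $R$. Hence $\Phi^{-1}(J_j)\subseteq[s_j-\delta,s_j+\delta]$. It follows that the nonnegative weight in \eqref{eq:tent} has total mass
\[
\prod_{j\in u}\int_{J_j}\Lambda_{J_j}(x)\sqrt{2\pi}\,e^{\Phi^{-1}(x)^2/2}\di x\ge c|J|^2e^{R^2/2}.
\]
For $s'$ in the support of this weight, we apply \eqref{eq:phi.growth} to the derivatives of order $|u|+1$, with $\epsilon=\eta/2$. In view of \eqref{eq:extremal}, this gives, for small $\eta$ and large $R$,
\[
\|D_u\varphi(s')-D_u\varphi(s)\|\le C_\eta\,\delta\,e^{(A+\eta/2)R^2/2}=C_\eta\,e^{(A-\eta/2)R^2/2}\le\tfrac12\|D_u\varphi(s)\|.
\]
Thus \eqref{eq:tent} yields $\|\varphi_J\|\ge cM^{-2}e^{R^2/2}\|D_u\varphi(s)\|$. By Lemma~\ref{lem:haar},
\begin{equation}\label{eq:H.lower}
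H_M\ge cM^{-4}e^{(1+A-o(1))R^2}.
\end{equation}

For each $n$, take the smallest admissible $M$ satisfying \eqref{eq:M.R}. Then \eqref{eq:H.lower} gives
\[
\limsup_{M\to\infty}\frac{\log H_M}{\log M}\ge-4+\frac{2(1+A)}{1+4d\eta},
\]
and the right-hand side tends to $-(2-2A)$ as $\eta\to0$. This proves \eqref{eq:exact} when $b<3$.

If the model is regular and $A\ne0$, we can instead start from $M$. Define $R_M$ by $\log M=(\frac12+3d\eta)R_M^2$, and apply Lemma~\ref{lem:extremal} to the points $\theta_{\tau R_M}/\tau$. The resulting points $s_M$ satisfy $|s_M|/R_M\to1$. Hence \eqref{eq:M.R} and \eqref{eq:H.lower} hold for every large $M$, and the lower limit of $\log H_M/\log M$ is also at least $-(2-2A)$.

\emph{Step 3: saturation at the exponent three.} If $b=3$, then $\tau>1$. We show that $H_M\ge cM^{-3}$ for all large $M$. The function $s\mapsto\int\varphi(s,z_{-1};0)\gamma(\mathrm{d}z_{-1})$ is positive and tends to zero at infinity, so its derivative is nonzero somewhere. By continuity, there are an interval $U$ and a ball $\cl{Y}$ around the origin such that $D_{\{1\}}\varphi(s;y)$ has constant sign and modulus at least $c$ on $U\times\cl{Y}$.

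Lemma~\ref{lem:gain} provides $k\in[\mu,\mu+2^{t+1}]$ with $\Gamma_{\{1\},k}\ge1/2$. At least $cM$ intervals $J\in\cl{D}_{\{1\},k}$ lie in $\Phi(U)$, and \eqref{eq:tent} gives $|\varphi_J(y)|\ge c|J|^2$ for each of them and all $y\in\cl{Y}$. By \eqref{eq:owen}, $\bb{V}[r(y)]\ge cM^{-3}$ on $\cl{Y}$. Finally, $r(y)\le\tau^d/p(y)\le C$ on $\cl{Y}$, so $(\sqrt r-1)^2\ge c(r-1)^2$ there. Integration over $\cl{Y}$ completes the proof.
\end{proof}

\begin{rmk}[Other nets and scramblings]
The proof uses only uniform marginals, the net property with a fixed $t$, and formula \eqref{eq:owen}. Proposition~\ref{prop:bias} therefore holds for every family of nets in base two with bounded quality parameter, and for every randomization with these three properties.
\end{rmk}

\subsection{Statistical error analysis}
\begin{prop}[Variance bound]\label{prop:variance}
Given Assumption~\ref{asu:model}, let $\beta\coloneqq\min\{3,2\tau^2\}$. Then
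\begin{equation}\label{eq:variance}
\bb{V}[I_{N,M}]\le C_\epsilon\big(N^{-\beta+\epsilon}+N^{-1}M^{-b+\epsilon}\big).
\end{equation}
\end{prop}
\begin{proof}
Up to an additive constant, $-I_{N,M}=I_0+I_1$, where
\[
I_0\coloneqq\frac1N\sum_{n}w(\zeta^{(n)})\log p(Y^{(n)}),\qquad
I_1\coloneqq\frac1N\sum_{n}w(\zeta^{(n)})\log r^{(n)}(Y^{(n)}).
\]
By \eqref{eq:p.crude},
\[
\bb{E}\big[e^{|y-G(\theta)|^2/2}\mid Y=y\big]=\frac{(2\pi)^{-d_y/2}}{p(y)}\le Ce^{|y|^2}.
\]
The posterior moments of $|y-G(\theta)|$ therefore grow at most polynomially in $|y|$. Each quotient $\partial^\nu p/p$ is the posterior mean of a polynomial in $y-G(\theta)$. Hence $\log p$ and all its derivatives grow at most polynomially. By Assumption~\ref{asu:model} and the chain rule, the integrand of $I_0$ satisfies \eqref{eq:growth} in dimension $d+d_y$ with $a=1-\tau^2$. Proposition~\ref{prop:growth} gives $\bb{V}[I_0]\le C_\epsilon N^{-\beta+\epsilon}$.

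For $I_1$, we condition on the outer points, as in \cite{Bar23}. Since $w\le\tau^{d+d_y}$, each summand has a second moment of at most $\tau^{d+d_y}V_M$. The summands are conditionally independent, so the mean of the conditional variance is at most $CV_M/N$. The variance of the conditional mean obeys the same bound by \eqref{eq:mc.bound}. The claim follows from \eqref{eq:upper}.
\end{proof}

\subsection{Optimal work allocation}
We assume that $G$ is evaluated exactly at unit cost. For a fixed $\alpha\in(0,1)$, the minimal work is
\begin{equation}\label{eq:work}
W^*(TOL)\coloneqq\min\big\{NM:\ \bb{P}(|I_{N,M}-EIG|\le TOL)\ge1-\alpha\big\}.
\end{equation}

\begin{cor}[Upper bounds on the work]\label{cor:work}
Given Assumption~\ref{asu:model}, for every $\epsilon>0$,
\[
W^*(TOL)=\cl{O}\Big(TOL^{-\frac{2}{\beta}-\frac{2\beta-2}{\beta b}-\epsilon}\Big)\quad\text{as }TOL\to0.
\]
In particular, the work is $\cl{O}(TOL^{-1-q_*/2-\epsilon})$ for $\tau=1$. It is $\cl{O}(TOL^{-10/9-\epsilon})$ for $\tau^2\ge3q_*/2$, and hence for $\tau^2=3$ and every model.
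\end{cor}
\begin{proof}
Choose $N\asymp TOL^{-2/\beta-\epsilon/2}$ and $M\asymp TOL^{-(2-2/\beta)/b-\epsilon/2}$. Since $\beta\ge2$, \eqref{eq:upper} gives $B_M=o(TOL)$, and \eqref{eq:variance} gives $\bb{V}[I_{N,M}]=o(TOL^2)$. Chebyshev's inequality concludes the proof.
\end{proof}

\section{The index of an experiment}\label{sec:examples}
The index can often be read off from the growth of the model. Let
\[
\ell\coloneqq\limsup_{|\theta|\to\infty}\frac{|G(\theta)|}{|\theta|}\in[0,\infty].
\]
The following proposition is proved in Appendix~\ref{app:index}.

\begin{prop}[Index and growth]\label{prop:index}
Given Assumption~\ref{asu:model}, the following statements hold.
\begin{enumerate}
\item If $\ell<\infty$, then $q_*\ge1+\ell^2/(1+\ell^2)$. If $G$ has Lipschitz constant $L$, then $q_*\le1+L^2/(1+L^2)$.
\item If $G(\theta)=G_0(\theta)+o(|\theta|)$, where $G_0$ is continuous and positively homogeneous of degree one, then $q_*=1+\ell^2/(1+\ell^2)$ and the model is regular.
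\item If $\ell=\infty$, then $q_*=2$. Polynomial models of degree at least two are regular.
\end{enumerate}
\end{prop}

In particular, $q_*=1$ if and only if $G$ grows sublinearly. Among unbounded models, only these reach the bias exponent two when $\tau=1$.

\subsection{Example 1: Linear models}
Let $G(\theta)=S\theta$ with $S\ne0$. Then $\ell$ is the largest singular value of $S$, and $\rho^2=\ell^2/(1+\ell^2)$ is the largest squared canonical correlation between $\theta$ and $Y$. Proposition~\ref{prop:index} recovers Nelson's exponent $q_*=1+\rho^2$. In this case, no allocation of samples improves on Corollary~\ref{cor:work}, although \eqref{eq:work} requires accuracy only with a fixed probability.

\begin{prop}[Exact work for linear models]\label{prop:linear}
Let $G(\theta)=S\theta$ with $S\ne0$, and let $\tau=1$. For every $\alpha\in(0,1)$,
\[
B_M=M^{-\frac{2}{1+\rho^2}+o(1)},\qquad W^*(TOL)=TOL^{-\frac{3+\rho^2}{2}+o(1)}.
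\]
\end{prop}
\begin{proof}
The model is regular and $b=2/(1+\rho^2)<2$. Proposition~\ref{prop:bias} gives the bias rate, and Corollary~\ref{cor:work} gives the upper bound on the work. Moreover, $B_M>0$ for every $M$, because $r(y)\to0$ along the leading left singular vector of $S$. Thus $B_M\ge c_\epsilon M^{-b-\epsilon}$ for all $M$.

Consider any sequence of triples $(TOL,N,M)$ that satisfy the constraint in \eqref{eq:work}, with $TOL\to0$. We show that $N\ge c/TOL$ and $M^b\ge TOL^{-1+o(1)}$ along it.

\emph{Step 1: concentration at the bias.} Suppose that, along a subsequence, $N\to\infty$ and $M^b\le N^{1-\delta}$ for some $\delta>0$. By \eqref{eq:variance} with a small $\epsilon$,
\[
\frac{\bb{V}[I_{N,M}]}{B_M^2}\le C_\epsilon\big(N^{-2+\epsilon}M^{2b+2\epsilon}+N^{-1}M^{b+3\epsilon}\big)\to0.
\]
Hence $(I_{N,M}-EIG)/B_M\to1$ in probability. The constraint forces $B_M\le2\,TOL$ eventually. Along this subsequence, therefore, $M^b\ge TOL^{-1+o(1)}$ and $N\cdot TOL\to\infty$.

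\emph{Step 2: the most extreme outer point.} Choose a nonzero row $j$ of $S$, and let $\kappa\in(0,1)$ be the $j$th diagonal entry of $(I+SS^\top)^{-1}$. Set $z_N\coloneqq\Phi^{-1}(1-1/N)$ and $E\coloneqq\{\varepsilon_j>z_N\}$. Each coordinate of the Sobol' points takes exactly one value in every interval $[i/N,(i+1)/N)$. Thus exactly one outer point belongs to $E$, and it has the law of $(\theta,\varepsilon)$ conditioned on $E$. Denote its $j$th noise coordinate by $X$, its observation by $Y^*$, and its inner ratio by $r^*$.

Under Owen's scrambling, the digits of this coordinate beyond the first $\log_2N$ are uniform and independent of everything else. Hence $X$ is independent of the $\sigma$-field $\cl{F}$ generated by the index of this point, all other outer coordinates, and all inner scramblings. Since $p$ is the density of $\cl{N}(0,I+SS^\top)$,
\begin{equation}\label{eq:extreme}
N(I_{N,M}-EIG)=\frac{\kappa}{2}X^2+\xi X+\xi'-\log r^*(Y^*),
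\end{equation}
where $\xi$ and $\xi'$ are $\cl{F}$-measurable, and the law of $\xi$ does not depend on $N$ or $M$.

The density of $X$ is at most $1+z_N$ by Mills' inequality. Let $K\ge1$, $0<\eta\le1$, and $|\xi|\le K$. The set of $x>z_N$ with $|\kappa x^2/2+\xi x+\xi'|\le\eta$ always has length at most $C\sqrt\eta$. If $\kappa z_N\ge2K$, its length is at most $4\eta/(\kappa z_N)$. Using the second bound when it applies and the first otherwise, we obtain, uniformly in $N$ and $M$,
\begin{equation}\label{eq:small.ball}
\bb{P}\Big(\Big|\frac{\kappa}{2}X^2+\xi X+\xi'\Big|\le\eta\Big)\le\bb{P}(|\xi|>K)+C_K\sqrt\eta.
\end{equation}
The variable $\bb{E}[\varepsilon_j\mid Y]$ has variance $\kappa$, so \eqref{eq:nelson} gives $\|\bb{P}(E\mid Y)\|\le N^{-1/(1+\kappa)}$. The law of $Y^*$ has density $N\bb{P}(E\mid Y=y)$ with respect to $p$, and the function $r^*$ is independent of $Y^*$. By the Cauchy--Schwarz inequality,
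\begin{equation}\label{eq:extreme.ratio}
\bb{E}\big[|\sqrt{r^*(Y^*)}-1|\big]\le N^{\kappa/(1+\kappa)}H_M^{1/2}.
\end{equation}

\emph{Step 3: the number of outer samples.} Suppose that $N\cdot TOL\to0$ along a subsequence. By Step~1, we may pass to a further subsequence along which either $(N,M)$ is constant, or $M\to\infty$ and $N\le M^{b+o(1)}$.

In the first case, given $\cl{F}$, the error is a real-analytic function of $X$ that tends to infinity with $X$. It vanishes with probability zero, so the constraint fails as $TOL\to0$.

In the second case, \eqref{eq:upper} and $\kappa/(1+\kappa)<1/2$ show that the right-hand side of \eqref{eq:extreme.ratio} tends to zero. Thus $\log r^*(Y^*)\to0$ in probability. By \eqref{eq:extreme} and \eqref{eq:small.ball},
\[
\limsup\,\bb{P}(|I_{N,M}-EIG|\le TOL)\le\bb{P}(|\xi|>K)+C_K\sqrt\eta.
\]
Taking first $K$ large and then $\eta$ small again contradicts the constraint. Hence $\liminf N\cdot TOL>0$.

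\emph{Step 4: the number of inner samples.} If $M^b\le TOL^{-1+2\delta}$ along a subsequence, for some $\delta\in(0,1/2)$, Step~3 gives $M^b\le N^{1-\delta}$ eventually. Step~1 then yields $M^b\ge TOL^{-1+o(1)}$, a contradiction. Therefore, $NM\ge TOL^{-1-1/b+o(1)}$.
\end{proof}

After standardization, the model of \cite[Example~2]{Bar23} with noise level $\sigma_\varepsilon$ has $S=(2\sigma_\varepsilon)^{-1}I_2$. Table~\ref{tab:linear} evaluates our formulas at the three noise levels used there.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\sigma_\varepsilon$ & $q_*$ & bias exponent, $\tau=1$ & work exponent, $\tau=1$ & least $\tau^2$ with $b=3$\\
\midrule
$1$ & $6/5$ & $5/3$ & $8/5$ & $9/5$\\
$0.5$ & $3/2$ & $4/3$ & $7/4$ & $9/4$\\
$0.1$ & $51/26$ & $52/51$ & $103/52$ & $153/52$\\
\bottomrule
\end{tabular}
\medskip
\caption{Example 1 (linear model): exact asymptotic exponents.}
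\label{tab:linear}
\end{table}

\begin{rmk}[Why pilot runs show the exponent three]
Let $\tau=1$ and $\ell_0\coloneqq\min_{|\theta|=1}|S\theta|$. For a fixed observation $y$, the scalar integrand $\varphi(\cdot;y)$ satisfies \eqref{eq:growth} with $a=-\ell_0^2$. If $\ell_0^2\ge1/2$, Proposition~\ref{prop:growth} gives $\bb{V}[r(y)]\le C_{y,\epsilon}M^{-3+\epsilon}$. A pilot with a fixed number of outer samples measures this rate, and the inner pilot in \cite[Example~2]{Bar23} uses one outer sample. The slower rate of $B_M$ comes from observations that move into the tail as $M$ grows. Our results are asymptotic and do not conflict with the accuracy reported there at finite tolerances.
\end{rmk}

\begin{rmk}[Truncation does not restore the rate]\label{rmk:truncation}
The truncation in \cite{Bar23} removes a Gaussian mass of order at most $TOL^{1+a}$ for some $a>0$. By Lemma~\ref{lem:truncation} in Appendix~\ref{app:truncation}, the bias of the truncated estimator is at least $H_M/3-o(TOL)$. For a linear model, keeping this bias below $TOL$ therefore still requires $M\ge TOL^{-(1+\rho^2)/2+o(1)}$.
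\end{rmk}

\subsection{Example 2: Superlinear models and other priors}
If $\ell=\infty$, Propositions~\ref{prop:bias} and~\ref{prop:index} give the bias exponent $\min\{3,\tau^2\}$ at every noise level. For instance, the scalar model $G(\theta)=\theta^2$ has $B_M=M^{-1+o(1)}$ for $\tau=1$ and $B_M=M^{-3+o(1)}$ for $\tau^2=3$. No variance factor below three gives the full rate.

Other product priors are covered by a change of variables. Sampling a prior through its inverse CDF $F^{-1}$ is the same as using a Gaussian prior with the model $G\circ F^{-1}\circ\Phi$, and $q_*$ does not depend on the parametrization. For exponential, logistic, and lognormal marginals, $F^{-1}\circ\Phi$ satisfies Assumption~\ref{asu:model} and grows superlinearly. With any of these priors and $\tau=1$, every nonzero linear model thus has the MC bias exponent one, in the sense of \eqref{eq:exact}.

\section{Conclusion}\label{sec:conclusion}
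For a Gaussian prior and an unbounded model, the bias exponent of the rDLQMC estimator is $2/q_*$, where $q_*$ is the hypercontractivity index of the posterior expectation. For linear models, it decreases from two to the MC value one as the signal-to-noise ratio grows, and the minimal work is $TOL^{-1-q_*/2+o(1)}$. A variance factor $\tau^2$ restores the bias exponent three precisely when $\tau^2\ge3q_*/2$. The choice $\tau^2=3$ needs no knowledge of the model and yields a work of almost $\cl{O}(TOL^{-10/9})$.

The exponents do not depend on the dimensions, but the constants do, and the weights are likely to be costly in high dimensions. We proved the matching lower bound on the work only for linear models. Our lower bounds do not cover inner proposals that depend on the observation, such as the Laplace-based proposal of \cite{Bec18}, or the multilevel and median estimators of \cite{Bar24,Bar26}.

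\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\begin{proof}
By Assumption~\ref{asu:model}, $G$ differs from $G(\vartheta)$ by at most one on a ball of radius $c_\epsilon e^{-\epsilon|\vartheta|^2}\le1$ around $\vartheta$. Restricting the evidence integral to this ball and renaming $\epsilon$ gives, for all $y$ and $\vartheta$,
\begin{equation}\label{eq:evidence.lower}
p(y)\ge c_\epsilon\exp\Big(-\big(\tfrac12+\epsilon\big)|\vartheta|^2-\tfrac12\big(|y-G(\vartheta)|+1\big)^2\Big).
\end{equation}
Taking $\vartheta=\theta$ and writing $v\coloneqq y-G(\theta)$, we obtain
\begin{equation}\label{eq:domination}
\frac{p(y|\theta)^2}{p(y)}\le C_\epsilon e^{(1/2+\epsilon)|\theta|^2-|v|^2/4}.
\end{equation}
Thus $\chi$ is locally bounded, $0\le\lambda\le1/2$, and $\chi(\theta)\le C_\epsilon e^{(\lambda+\epsilon)|\theta|^2}$. The definition of $A$ gives $A=1-\tau^2(1-\lambda)$.

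On the region $|v|>3|\theta|$, the right-hand side of \eqref{eq:domination} with $\epsilon=1/2$ is at most $Ce^{-|v|^2/8}$. For every integer $n\ge0$, it follows that
\[
\int(1+|v|)^n\frac{p(y|\theta)^2}{p(y)}\di y\le(1+3|\theta|)^n\chi(\theta)+C_n.
\]
For $|\nu|_1\le d+1$, the chain rule gives $|\partial^\nu_\theta p(y|\theta)|\le C_\epsilon e^{\epsilon|\theta|^2}(1+|v|)^{d+1}p(y|\theta)$, and $|\partial^\nu w(z)|\le C(1+|z|)^{d+1}w(z)$. Leibniz's rule now proves \eqref{eq:phi.growth}. The same bounds, together with \eqref{eq:domination} and dominated convergence, show that $\varphi$ is of class $C^{d+1}$ as a map into $L^2(p)$.

It remains to identify $\lambda$. Neither $\lambda$ nor $q_*$ depends on $\tau$, so we take $\tau=1$. Then $A=\lambda$ and $Th=\int h\varphi\di\gamma$. For conjugate exponents $q$ and $q'$, the inequalities of Minkowski and H\"older give
\[
\|Th\|\le\|h\|_{L^q(\gamma)}\|\chi^{1/2}\|_{L^{q'}(\gamma)}.
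\]
The last factor is finite if $\lambda<1/q'=1-1/q$. Hence $q_*\le1/(1-\lambda)$.

Conversely, suppose that $T$ is bounded on $L^q(\gamma)$. Choose $|\theta_n|\to\infty$ with $\|\varphi(\theta_n)\|\ge e^{(\lambda-\epsilon)|\theta_n|^2/2}$, and let $U_n$ be the ball of radius $e^{-2\epsilon|\theta_n|^2}$ around $\theta_n$. By \eqref{eq:phi.growth}, $\|\varphi-\varphi(\theta_n)\|\le\frac12\|\varphi(\theta_n)\|$ on $U_n$ for large $n$. Therefore,
\[
\tfrac12\gamma(U_n)\|\varphi(\theta_n)\|\le\|T\mathbf{1}_{U_n}\|\le C\gamma(U_n)^{1/q}.
\]
Since $\gamma(U_n)=e^{-(1+4d\epsilon+o(1))|\theta_n|^2/2}$, this implies $\lambda-\epsilon\le(1-1/q)(1+4d\epsilon)$. Letting $\epsilon\to0$ gives $q\ge1/(1-\lambda)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}
\begin{proof}
By Lemma~\ref{lem:growth}, the value $q_*=1+L^2/(1+L^2)$ corresponds to $\lambda=L^2/(1+2L^2)$. We therefore estimate $\lambda$.

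\emph{Upper bound.} Suppose that, for each $a\in[0,1]$,
\begin{equation}\label{eq:radial}
\Delta\coloneqq|G(\theta)-G(a\theta)|+1\le(1-a)L|\theta|+o(|\theta|).
\end{equation}
This holds for models with Lipschitz constant $L$, and with $L=\ell$ in the setting of (2). We use \eqref{eq:evidence.lower} with $\vartheta=a\theta$, together with the identity $-|v|^2+\frac12(|v|+\Delta)^2=\Delta^2-\frac12(|v|-\Delta)^2$. Integration over $v=y-G(\theta)$ gives
\[
\chi(\theta)\le C_\epsilon(1+\Delta)^{d_y}\exp\Big(\big(\tfrac12+\epsilon\big)a^2|\theta|^2+\Delta^2\Big).
\]
Hence $\lambda\le a^2/2+(1-a)^2L^2$. The choice $a=2L^2/(1+2L^2)$ yields $\lambda\le L^2/(1+2L^2)$.

\emph{Lower bound for $0<\ell<\infty$.} For $x>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi.lower}
\chi(\theta)\ge\frac{\bb{P}(|Y|>x\mid\theta)^2}{\bb{P}(|Y|>x)}.
\end{equation}
Since $|Y|\le C_\epsilon+(1+(\ell+\epsilon)^2)^{1/2}|(\theta,\varepsilon)|$, we have
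\[
\bb{P}(|Y|>x)\le\exp\Big(-\frac{(1-o(1))x^2}{2(1+\ell^2)}\Big).
\]
Let $|\theta|\to\infty$ with $g\coloneqq|G(\theta)|=(\ell+o(1))|\theta|$, and set $x=ag$ with $a=(2+2\ell^2)/(1+2\ell^2)$. Then $\bb{P}(|Y|>x\mid\theta)\ge1-\Phi((a-1)g)$, and
\[
\log\chi(\theta)\ge\Big(\frac{a^2}{2(1+\ell^2)}-(a-1)^2-o(1)\Big)g^2=\Big(\frac{\ell^2}{1+2\ell^2}-o(1)\Big)|\theta|^2.
\]
For $\ell=0$, the corresponding bound follows from $\chi\ge1$. This proves (1) and the formula in (2). In the setting of (2), the lower bound holds along an entire ray through a maximizer of $|G_0|$ on the unit sphere, so the model is regular.

\emph{Lower bound for $\ell=\infty$.} Let $\bar G(R)\coloneqq\max_{|\theta|\le R}|G(\theta)|$, and fix $a\in(0,1)$. There are arbitrarily large $R$ with
\begin{equation}\label{eq:increment}
\bar G(R)-\bar G(aR)\ge R,
\end{equation}
since otherwise a geometric series would give $\bar G(R)=\cl{O}(R)$. For such $R$, a point $\theta_R$ attaining $\bar G(R)$ satisfies $aR<|\theta_R|\le R$. We use \eqref{eq:chi.lower} at $\theta_R$ with $x=\bar G(R)$. The numerator is at least $1/4$, and the denominator is at most
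\[
\bb{P}(|\theta|>aR)+\bb{P}(|\varepsilon|>R)\le e^{-(a^2-o(1))R^2/2}.
\]
Thus $\lambda\ge a^2/2$, and letting $a\to1$ gives $\lambda=1/2$. For a polynomial of degree $n\ge2$, we have $\bar G(R)\sim cR^n$, so \eqref{eq:increment} holds for every $a$ and all large $R$. Letting $a$ tend to one slowly with $R$ shows regularity.
\end{proof}

\section{Lower bound on the bias of the truncated estimator}\label{app:truncation}
\begin{lem}[Bias after truncation]\label{lem:truncation}
Given Assumption~\ref{asu:model}, let $G$ be Lipschitz and $\tau=1$. In both loops, replace $\Phi^{-1}$ with the inverse CDF of the standard normal law conditioned on a centered interval of mass $1-\delta\ge1/2$. The resulting estimator $I^{\rm tr}_{N,M}$ satisfies
\[
\bb{E}[I^{\rm tr}_{N,M}]-EIG\ge\tfrac13H_M-C_\epsilon\delta^{1-\epsilon},\qquad0<\epsilon<1.
\]
\end{lem}
\begin{proof}
Let $\tilde p$ be the density of the truncated observation, and let $\tilde p_M$ be the truncated inner estimator, built from the same points as $\hat p_M$. In terms of the Kullback--Leibler divergence $D$,
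\begin{equation}\label{eq:truncated.bias}
\bb{E}[I^{\rm tr}_{N,M}]-EIG=\bb{E}[D(\tilde p\,\|\,\tilde p_M)]-D(\tilde p\,\|\,p)+\int(p-\tilde p)\log p\di y.
\end{equation}
Since $\tilde p\le(1-\delta)^{-d-d_y}p$, we have $D(\tilde p\,\|\,p)\le C\delta$. The last integral compares the mean of $\log p(Y)$ with its mean after removing an event of probability at most $C\delta$. All moments of $\log p(Y)$ are finite, so H\"older's inequality bounds its modulus by $C_\epsilon\delta^{1-\epsilon}$.

For densities $f$ and $g$, let $d_H(f,g)^2\coloneqq\int(\sqrt f-\sqrt g)^2$, which is at most $D(f\,\|\,g)$. The triangle inequality gives
\[
H_M\le3\,d_H(p,\tilde p)^2+3\,\bb{E}[d_H(\tilde p,\tilde p_M)^2]+3\,\bb{E}[d_H(\tilde p_M,\hat p_M)^2].
\]
The first term is at most $C\delta$, and the second is at most $3\,\bb{E}[D(\tilde p\,\|\,\tilde p_M)]$. For the third, we use the joint convexity of $d_H^2$ and the bound $d_H(\cl{N}(a,I),\cl{N}(a',I))^2\le|a-a'|^2/4$. As $G$ is Lipschitz, this term is at most $C\,\bb{E}[|\tilde z^{(1)}-z^{(1)}|^2]$, where $\tilde z^{(1)}$ is the truncated inner point.

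Each coordinate of $\tilde z^{(1)}$ is coupled monotonically, and hence optimally, to that of $z^{(1)}$. Talagrand's inequality \cite{Tal96} bounds the squared quadratic Wasserstein distance to $\gamma$ by twice the divergence from $\gamma$. Therefore, $\bb{E}[|\tilde z^{(1)}-z^{(1)}|^2]\le-2d\log(1-\delta)\le C\delta$. We conclude that $\bb{E}[D(\tilde p\,\|\,\tilde p_M)]\ge H_M/3-C\delta$, and substitution into \eqref{eq:truncated.bias} completes the proof.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{Rya03}
Ryan KJ.
\newblock Estimating expected information gains for experimental designs with application to the random fatigue-limit model.
\newblock {\em Journal of Computational and Graphical Statistics}, 12:585--603, 2003.

\bibitem{Bec18}
Beck J, Dia BM, Espath LF, Long Q, and Tempone R.
\newblock Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain.
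\newblock {\em Computer Methods in Applied Mechanics and Engineering}, 334:523--553, 2018.

\bibitem{Bar23}
Bartuska A, Carlon AG, Espath L, Krumscheid S, and Tempone R.
\newblock Double-loop randomized quasi-Monte Carlo estimator for nested integration.
\newblock {\em arXiv:2302.14119}, 2023 (revised version).

\bibitem{Kaa24}
Kaarnioja V and Schillings C.
\newblock Quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs.
\newblock {\em arXiv:2405.03529}, 2024.

\bibitem{Bar24}
Bartuska A, Carlon AG, Espath L, Krumscheid S, and Tempone R.
\newblock Multilevel randomized quasi-Monte Carlo estimator for nested integration.
\newblock {\em arXiv:2412.07723}, 2024.

\bibitem{Bar26}
Bartuska A, Liu Y, and Tempone R.
\newblock Median randomized quasi-Monte Carlo for nested integration.
\newblock {\em arXiv:2610.12643}, 2026.

\bibitem{Che25}
Chen C, Helin T, Hyv\"onen N, and Suzuki Y.
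\newblock Approximation of differential entropy in Bayesian optimal experimental design.
\newblock {\em arXiv:2510.00734}, 2025.

\bibitem{Gol20}
Goldfeld Z, Greenewald K, Niles-Weed J, and Polyanskiy Y.
\newblock Convergence of smoothed empirical measures with applications to entropy estimation.
\newblock {\em IEEE Transactions on Information Theory}, 66(7):4368--4391, 2020.

\bibitem{He23}
He Z, Zheng Z, and Wang X.
\newblock On the error rate of importance sampling with randomized quasi-Monte Carlo.
\newblock {\em SIAM Journal on Numerical Analysis}, 61(2):515--538, 2023.

\bibitem{Ouy24}
Ouyang D, Wang X, and He Z.
\newblock Achieving high convergence rates by quasi-Monte Carlo and importance sampling for unbounded integrands.
\newblock {\em SIAM Journal on Numerical Analysis}, 62(5):2393--2414, 2024.

\bibitem{Owe06}
Owen AB.
\newblock Halton sequences avoid the origin.
\newblock {\em SIAM Review}, 48(3):487--503, 2006.

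\bibitem{Liu24}
Liu Y.
\newblock Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis.
\newblock {\em arXiv:2405.05181}, 2024.

\bibitem{Rot54}
Roth KF.
\newblock On irregularities of distribution.
\newblock {\em Mathematika}, 1:73--79, 1954.

\bibitem{Owe95}
Owen AB.
\newblock Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences.
\newblock In {\em Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, Lecture Notes in Statistics 106, Springer, 1995.

\bibitem{Owe97}
Owen AB.
\newblock Monte Carlo variance of scrambled net quadrature.
\newblock {\em SIAM Journal on Numerical Analysis}, 34(5):1884--1910, 1997.

\bibitem{Pan23}
Pan Z and Owen AB.
\newblock The nonzero gain coefficients of Sobol's sequences are always powers of two.
\newblock {\em Journal of Complexity}, 75:101700, 2023.

\bibitem{Nel73}
Nelson E.
\newblock The free Markoff field.
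\newblock {\em Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem{Ahl76}
Ahlswede R and G\'acs P.
\newblock Spreading of sets in product spaces and hypercontraction of the Markov operator.
\newblock {\em The Annals of Probability}, 4(6):925--939, 1976.

\bibitem{Tal96}
Talagrand M.
\newblock Transportation cost for Gaussian and other product measures.
\newblock {\em Geometric and Functional Analysis}, 6:587--600, 1996.

\end{thebibliography}
\end{document}
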